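# CONTROLLED PROXIMAL SYSTEMS FOR SADDLE PROBLEMS WITH AN ARBITRARY PROXIMAL PARAMETER

Claude

*Autonomous unpublished manuscript*

The proximal method for minimizing a convex function works with any constant positive parameter. For saddle problems this freedom is usually associated with implicit methods, in which every step is again a saddle problem. Antipin [1] obtained explicit differential systems by closing the proximal process with a feedback. He proved their convergence under a Lipschitz condition on the coupling of the variables and an upper bound on the parameter $\alpha$, and he asked how $\alpha$ should be chosen.

The simplest example suggests that the bound may be superfluous. For $L(x,p)=xp$, the system of [1] controlled by the residual is

$$\frac{dx}{dt}=-\alpha p-\alpha^2x,\qquad \frac{dp}{dt}=\alpha x-\alpha^2p. \tag{1}$$

Thus $x^2+p^2$ decays like $e^{-2\alpha^2t}$ for every $\alpha>0$. This argument does not extend even to quadratic functions, because for large $\alpha$ the distance to the saddle point can increase.

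In this paper we show that the conclusion nevertheless holds in general. For every continuous convex-concave function that has a saddle point on finite-dimensional closed convex sets, all trajectories of the residual-controlled system converge to saddle points **for every $\alpha>0$ and without any Lipschitz condition**. Moreover, the regularized duality gap at the current point is nonincreasing and is $o(1/t)$. This is Theorem 1, the main result.

The same approach gives three further results:

- exponential decay of the gap when the parameter grows at a suitable exponential rate;
- a parameter range $2\sqrt2$ times wider for the mixed control of [1], under the Lipschitz condition used there;
- relaxed iterative processes that converge with an arbitrary $\alpha$, provided the relaxation factor is chosen appropriately.

**The Proximal Operator and the Gap Function.** Let $Q\subseteq\mathbb R^n$ and $P\subseteq\mathbb R^m$ be closed convex sets, and let $L(x,p)$ be convex in $x$ and concave in $p$. We seek a point $(x^*,p^*)\in Q\times P$ such that

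$$L(x^*,p)\le L(x^*,p^*)\le L(x,p^*)\qquad\text{for all }x\in Q,\ p\in P. \tag{2}$$

Following [1], put $\Omega=Q\times P$ and introduce the normalized function

$$\Phi(w,v)=L(z,p)-L(x,y),\qquad w=(z,y),\quad v=(x,p). \tag{3}$$

Problem (2) is then equivalent to finding $v^*\in\Omega$ with

$$\Phi(v^*,v^*)\le\Phi(w,v^*)\qquad\text{for all }w\in\Omega. \tag{4}$$

We study (4) on any closed convex set $\Omega\subseteq\mathbb R^N$ under the following *basic assumptions*. The solution set $\Omega^*$ is not empty. The real function $\Phi$ is convex in its first argument and skew-symmetric:

$$\Phi(w,v)+\Phi(v,w)=0\qquad\text{for all }w,v\in\Omega. \tag{5}$$

Finally,

$$\Phi(w,v)=\Psi(w,v)+f(w)-f(v), \tag{6}$$

where $\Psi$ is continuous on $\Omega\times\Omega$ and $f:\Omega\to\mathbb R$ is lower semicontinuous.

Every function of the form (3) satisfies (5), and every continuous $\Phi$ satisfies (6) with $f=0$. The term $f$ is admitted so that (6) is weaker than the Lipschitz condition of [1],

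$$|\Phi(w,v)-\Phi(w',v)-\Phi(w,v')+\Phi(w',v')|\le|\Phi|\,|w-w'|\,|v-v'|, \tag{7}$$

where $|\Phi|$ is a constant and all four points range over $\Omega$. Indeed, suppose that (5) and (7) hold and that $f=\Phi(\cdot,o)$ is lower semicontinuous for some $o\in\Omega$. The function $\Psi$ defined by (6) is then skew-symmetric and satisfies $|\Psi(w,v)-\Psi(w',v)|\le|\Phi|\,|w-w'|\,|v-o|$, so it is continuous.

Condition (7) is a real restriction. For a Lagrange function it requires the constraint functions to be globally Lipschitz on $Q$, which already excludes a quadratic constraint on $\mathbb R^n$.

For $\gamma>0$ and $v,u\in\Omega$, define the proximal operator

$$T_\gamma(v,u)=\operatorname{argmin}\Big\{\frac12|w-v|^2+\gamma\Phi(w,u):w\in\Omega\Big\}. \tag{8}$$

The objective is lower semicontinuous and strongly convex. Hence $T=T_\gamma(v,u)$ exists, is unique, and satisfies

$$\gamma\big(\Phi(T,u)-\Phi(w,u)\big)\le\langle T-v,\,w-T\rangle\qquad\text{for all }w\in\Omega. \tag{9}$$

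**Lemma 1.** *Under the basic assumptions, $T_\gamma(v,u)$ and $f(T_\gamma(v,u))$ are continuous functions of $(\gamma,v,u)$.*

The proof is in Appendix 1. We measure the error at a point $v\in\Omega$ by the regularized gap function

$$G_\gamma(v)=\max\Big\{\Phi(v,w)-\frac1{2\gamma}|w-v|^2:w\in\Omega\Big\}. \tag{10}$$

This function is well known for variational inequalities [2] and games [3]. For saddle problems it is also called the self-centered smoothed gap [4]. It is nondecreasing in $\gamma$. As a supremum of lower semicontinuous functions, it is lower semicontinuous in $(\gamma,v)$.

By (5), the maximum in (10) is attained at $\bar u=T_\gamma(v,v)$. Taking $u=w=v$ in (9), we obtain

$$\gamma G_\gamma(v)+\frac12|\bar u-v|^2=\gamma\Phi(v,\bar u)\ge|\bar u-v|^2. \tag{11}$$

For an arbitrary $w$, (9) gives $\Phi(v,w)\le G_\gamma(v)+\gamma^{-1}\langle\bar u-v,w-v\rangle$. Together with (11), this yields, for every $R>0$,

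$$\operatorname{Gap}_R(v):=\sup\{\Phi(v,w):w\in\Omega,\ |w-v|\le R\}\le G_\gamma(v)+R\sqrt{2G_\gamma(v)/\gamma}. \tag{12}$$

For the function (3), $\operatorname{Gap}_R$ is the ordinary duality gap restricted to a ball. It follows from (10)–(12) that $G_\gamma\ge0$ and that $G_\gamma$ vanishes exactly on $\Omega^*$.

**Processes Controlled by a Residual.** The residual feedback of [1] produces the explicit system

$$\bar u=T_\alpha(v,v),\qquad \frac{dv}{dt}=T_\alpha(v,\bar u)-v,\qquad v(0)=v^0\in\Omega. \tag{13}$$

It is a continuous proximal counterpart of the extragradient method [5]. Theorem 2 of [1] establishes its convergence under (7) for $\alpha<1/(\sqrt2|\Phi|)$. Related iterative and regularized differential methods are developed in [6, 7].

By a trajectory we mean a continuously differentiable solution with values in $\Omega$. The right-hand side of (13) is now only continuous, so uniqueness is not asserted. All statements apply to every trajectory.

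**Theorem 1.** *Let the basic assumptions hold, and let $\alpha>0$ and $v^0\in\Omega$ be arbitrary. Then (13) has a trajectory. Every trajectory extends to all $t\ge0$ and converges to a point of $\Omega^*$. The function $G_\alpha(v(t))$ is nonincreasing, and for all $v^*\in\Omega^*$ and $t\ge0$,*

$$\frac12|v(t)-v^*|^2+\alpha(1+t)G_\alpha(v(t))\le\frac12|v^0-v^*|^2+\alpha G_\alpha(v^0). \tag{14}$$

*Furthermore, $G_\alpha(v(t))=o(1/t)$, and hence $\operatorname{Gap}_R(v(t))=o(1/\sqrt t)$ for every $R>0$.*

Theorem 1 is proved in Appendix 1. The proof rests on a cancellation. The estimate for the derivative of $\frac12|v-v^*|^2$ contains the term $-\alpha\Phi(v+\dot v,\bar u)$. The usual argument bounds this term by means of (7), which is where the restriction on $\alpha$ arises. The estimate for the derivative of $\alpha G_\alpha(v)$ contains the same term with the opposite sign. We therefore use the sum of the two functions as a Lyapunov function.

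The closest recent work known to us is that of Latafat, Tatarenko, and Bemporad [8]. They treat the unit-step iterative analog of (13) for a class of differentiable games that includes convex-concave zero-sum games. Under Lipschitz coupling and $\alpha|\Phi|<1$, they prove that $G_\alpha$ decreases and is $o(1/n)$. Earlier last-iterate bounds for the constrained extragradient method are given in [9]. The use of $G_\alpha$ as a decreasing quantity for this type of process is thus found in [8]. Convergence there still comes from the decrease of the distance to a solution, and it needs the step restriction.

Three examples show the limits of Theorem 1.

*Example 1: the distance need not decrease.* Let $L(x,p)=\frac12x_2^2+4p(x_1+x_2)$ on $\mathbb R^2\times\mathbb R$, and let $\alpha=1$. The only saddle point is the origin. At $x=(2,-3)$, $p=0$, the predicted value of $p$ is $-4$, and $\dot x=(16,19/2)$. Hence $\frac{d}{dt}\frac12|v|^2=7/2>0$. The monotonicity in norm that [1] proves for small $\alpha$ therefore cannot be retained for all $\alpha$.

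*Example 2: the order in (14) is exact.* Let $L=kxp$ and $\kappa=\alpha k>0$, and write $v=x+ip$. Then $\dot v=(i\kappa-\kappa^2)v$ and $\alpha G_\alpha(v)=\frac12\kappa^2|v|^2$. For a given $t>0$, the choice $\kappa^2=1/(2t)$ gives $\alpha G_\alpha(v(t))=|v^0|^2/(4et)$. This is within a factor $2e$ of the bound supplied by (14).

*Example 3: the role of skew-symmetry.* The abstract formulation of Theorem 2 in [1] requires only

$$\Phi(w,w)=0,\qquad \Phi(w,v^*)+\Phi(v^*,w)=0\qquad(w\in\Omega,\ v^*\in\Omega^*). \tag{15}$$

For saddle problems both (5) and (15) hold automatically. For general functions, however, (5) cannot be replaced by (15) in Theorem 1.

Take $0<\varepsilon\le1/2$ and $\Omega=\{(s,y):0\le s\le1,\ 0\le y\le\varepsilon s\}$, and define

$$\Phi(w,v)=\langle F(v),w-v\rangle,\qquad F(s,y)=\big(\varepsilon^3+\varepsilon^2y-y^2/s,\ \ y-\varepsilon^2s\big),\qquad F(0,0)=(\varepsilon^3,0).$$

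For $w=(s,y)$ we have $\Phi(w,0)=\varepsilon^3s=-\Phi(0,w)$. Hence $\Omega^*=\{0\}$ and (15) holds. With $\tau=y/s\in[0,\varepsilon]$, the entries of the Jacobian of $F$ are $\tau^2$, $\varepsilon^2-2\tau$, $-\varepsilon^2$, and $1$. Thus (7) holds with $|\Phi|=1+3\varepsilon^2$.

Let $v=(1,\varepsilon)$ and $\alpha\ge1/(1-\varepsilon)$. The first coordinate of $v-\alpha F(v)$ is at least $1$ and the second is at most $0$, so its projection onto $\Omega$ is $\bar u=(1,0)$. Since $\langle F(\bar u),w-v\rangle=\varepsilon^2(\varepsilon s-y)\ge0$ on $\Omega$, we get $T_\alpha(v,\bar u)=v$. Therefore $v$ is a rest point of (13) that does not solve (4). Taking $\varepsilon$ small gives such an example for any prescribed value $\alpha|\Phi|>1$.

**Processes with a Variable Parameter.** By Theorem 1, any constant $\alpha$ is admissible. The parameter may even tend to infinity, and this accelerates the decay of the gap. We allow the prediction to have its own parameter:

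$$\bar u=T_{\beta(t)}(v,v),\qquad \frac{dv}{dt}=T_{\alpha(t)}(v,\bar u)-v,\qquad v(0)=v^0\in\Omega. \tag{16}$$

**Theorem 2.** *Let the basic assumptions hold. Suppose that $\alpha(t)$ is continuously differentiable on $[0,\infty)$ and that, for some constants $\rho\in[0,1)$ and $r$,*

$$\inf_{t\ge0}\alpha(t)>0,\qquad \dot\alpha\le\rho\alpha,\qquad \beta=\alpha/r,\qquad 0<r<4(1-\rho). \tag{17}$$

*Then (16) has a trajectory. Every trajectory extends to all $t\ge0$, converges to a point of $\Omega^*$, and satisfies $\operatorname{Gap}_R(v(t))=o(1/\alpha(t))$ for every $R>0$.*

Theorem 2 is proved in Appendix 2. For $\alpha(t)=\alpha_0e^{\rho t}$ the gap is $o(e^{-\rho t})$. With equal parameters, as in (13), every $\rho<3/4$ is allowed. With $r=2(1-\rho)$, every $\rho<1$ is allowed.

The conclusion cannot hold with $\rho\ge1$. For $\Omega=[0,1]$ and $\Phi(w,v)=w-v$, any process with $v+\dot v\in\Omega$ satisfies $\operatorname{Gap}_1(v(t))=v(t)\ge e^{-t}v^0$. These estimates concern continuous time and are not bounds on the number of operations.

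Hofbauer and Sorin [10] proved the rate $e^{-t}$ for the unregularized best-response inclusion on compact sets, with convergence to the set of saddle points; see [11] for extensions. Our estimate for the derivative of $G_\beta$ is a regularized form of their argument. Gradually reducing the smoothing of a gap is also a known device [12]. Theorem 2 applies to a single-valued system, allows unbounded sets, and gives convergence to a single point.

**Processes with Mixed Control.** We return to problem (2). Consider the system in which the equation for $x$ receives the residual feedback and the equation for $p$ receives the derivative feedback with a gain $\sigma\in[0,1]$:

$$\begin{aligned}
\bar p&=\operatorname{argmax}\Big\{-\frac12|y-p|^2+\alpha L(x,y):y\in P\Big\},\\
\frac{dx}{dt}&=\operatorname{argmin}\Big\{\frac12|z-x|^2+\alpha L(z,\bar p):z\in Q\Big\}-x,\\
\frac{dp}{dt}&=\operatorname{argmax}\Big\{-\frac12|y-p|^2+\alpha L(x+\sigma\dot x,y):y\in P\Big\}-p.
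\end{aligned} \tag{18}$$

For $\sigma=1$ this is the system of [1, Theorem 3]. Its convergence was proved there for $\alpha<1/|L|$, where

$$|L(x,p)-L(x',p)-L(x,p')+L(x',p')|\le|L|\,|x-x'|\,|p-p'| \tag{19}$$

for all $x,x'\in Q$ and $p,p'\in P$.

**Theorem 3.** *Let $L$ be continuous and convex-concave on $Q\times P$ and have a saddle point. Let $\alpha>0$, and suppose that one of the following holds:*

*(a) $\sigma=0$;*

*(b) $0<\sigma\le1$, condition (19) holds, and $\sigma\alpha|L|<2\sqrt{1+\sigma}$.*

*Then (18) has a trajectory from each initial point in $Q\times P$. Every trajectory extends to all $t\ge0$ and converges to a saddle point.*

Theorem 3 is proved in Appendix 3. For $\sigma=1$ it widens the range of convergence from $\alpha<1/|L|$ to $\alpha<2\sqrt2/|L|$, without asserting monotonicity in norm. We do not know whether this range is the largest possible.

For $\sigma=0$ the last equation of (18) becomes $\dot p=\bar p-p$. The system then requires only one subproblem in each variable, and neither (19) nor a bound on $\alpha$ is needed. It is a continuous proximal process of Arrow–Hurwicz type [13]. When $L$ is a Lagrange function, the Lyapunov function in the proof contains the modified Lagrange function. Gradient flows for functions of that kind are studied in [14].

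**Iterative Analogs.** Applying Euler's method to (13) gives

$$\bar u^n=T_\alpha(v^n,v^n),\qquad w^n=T_\alpha(v^n,\bar u^n),\qquad v^{n+1}=v^n+h_n(w^n-v^n),\qquad v^0\in\Omega. \tag{20}$$

For $h_n=1$ this is the extraproximal method analyzed in [8]. A long prediction combined with a short update has been used for unconstrained bilinear games [15] and, with entropic steps, for matrix games [16]. In (20), both proximal steps may be arbitrarily long and the coupling may be nonlinear.

**Theorem 4.** *Let the basic assumptions and (7) hold. Let $\alpha>0$ be arbitrary, put $\kappa=\alpha|\Phi|$, and take $h_n=h\in(0,1)$ with*

$$q:=1-\frac h2(1+4\kappa+\kappa^2)>0. \tag{21}$$

*Then the sequence (20) converges to a point of $\Omega^*$, the values $G_\alpha(v^n)$ are nonincreasing, and $G_\alpha(v^n)=o(1/n)$. With $\lambda=\max\{\kappa^2/q,\ 1/(2-2h)\}$, for all $v^*\in\Omega^*$ and $n\ge0$,*

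$$\frac12|v^n-v^*|^2+\alpha\Big(\lambda+\frac{nh}2\Big)G_\alpha(v^n)\le\frac12|v^0-v^*|^2+\alpha\lambda G_\alpha(v^0). \tag{22}$$

For skew-symmetric functions, this extends the convergence, the descent of the gap, and the last-iterate rate of [8] to the whole range $\kappa\ge1$, at the price of relaxation.

The bound on $h$ is asymptotically exact. In Example 2 we have $v^{n+1}=(1-h\kappa^2+ih\kappa)v^n$, so convergence from $v^0\ne0$ requires $h<2/(1+\kappa^2)$. The ratio of this necessary bound to the sufficient bound $2/(1+4\kappa+\kappa^2)$ tends to $1$ as $\kappa\to\infty$.

Condition (7) can be dropped if $h_n$ is found by a search. Let $h_n$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that

$$G_\alpha\big(v^n+h(w^n-v^n)\big)\le\Big(1-\frac h2\Big)\Big(G_\alpha(v^n)+\frac h\alpha|w^n-v^n|^2\Big)+h\,\Phi(w^n,\bar u^n). \tag{23}$$

**Theorem 5.** *Under the basic assumptions alone, for every $\alpha>0$, each search (23) terminates and the sequence (20) converges to a point of $\Omega^*$.*

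Theorems 4 and 5 are proved in Appendix 4. Searches that avoid a Lipschitz condition are known for equilibrium methods with an additional subgradient projection step [17]. Rule (23) uses only the subproblems (8) and values of $\Phi$.

## Appendix 1

**Proof of Lemma 1.** Let $(\gamma_k,v_k,u_k)\to(\gamma,v,u)$. The point $w_k=T_{\gamma_k}(v_k,u_k)$ minimizes over $\Omega$ the convex function

$$\varphi_k(\xi)=\frac1{2\gamma_k}|\xi-v_k|^2+\Psi(\xi,u_k)+f(\xi).$$

Define $\varphi$ and its minimizer $w$ in the same way for the limiting data. Then $\varphi_k-\varphi\to0$ uniformly on bounded subsets of $\Omega$.

Suppose that $|w_k-w|\ge\varepsilon>0$ along a subsequence. Let $\xi_k$ be the point of the segment $[w,w_k]$ at distance $\varepsilon$ from $w$. Convexity gives $\varphi_k(\xi_k)\le\varphi_k(w)$, whereas strong convexity gives $\varphi(\xi_k)\ge\varphi(w)+\varepsilon^2/(2\gamma)$. For large $k$ this contradicts the uniform convergence. Hence $w_k\to w$.

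It follows that

$$\varphi(w)\le\varphi(w_k)=\varphi_k(w_k)+o(1)\le\varphi_k(w)+o(1)=\varphi(w)+o(1).$$

Since $\varphi-f$ is continuous, $f(w_k)\to f(w)$. The lemma is proved.

The preparations below are made for system (16) with positive continuously differentiable $\alpha$ and $\beta$, so that they also serve in Appendix 2. For $v\in\Omega$ and $v^*\in\Omega^*$, write

$$\bar u=T_\beta(v,v),\quad v^+=T_\alpha(v,\bar u),\quad a=\bar u-v,\quad b=v^+-v,\quad V(v)=\frac12|v-v^*|^2.$$

Apply (9) to $v^+$ with $w=v^*$. Since $\Phi(v^*,\bar u)=-\Phi(\bar u,v^*)\le0$, we get

$$\langle b,v-v^*\rangle\le-|b|^2-\alpha\Phi(v^+,\bar u). \tag{A1.1}$$

The choice $w=\bar u$ gives

$$\alpha\Phi(v^+,\bar u)\le\langle b,a-b\rangle. \tag{A1.2}$$

*Existence of trajectories.* By Lemma 1, $v^+$ is a continuous function of $(t,v)$ with values in $\Omega$. Extend it to all $v\in\mathbb R^N$ by composing with the projection onto $\Omega$. Peano's theorem gives a local solution of $\dot v=v^+-v$ with $v(0)=v^0$. Every solution satisfies

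$$v(t+h)=e^{-h}v(t)+\int_0^he^{s-h}v^+(t+s)\,ds. \tag{A1.3}$$

The weights on the right are nonnegative and have total mass one, so the solution remains in $\Omega$. A maximal solution that is bounded is defined for all $t\ge0$.

*A monotonicity principle.* Let $D^+\varphi(t)=\limsup_{h\downarrow0}(\varphi(t+h)-\varphi(t))/h$. A real lower semicontinuous function with $D^+\varphi\le0$ everywhere on an interval is nonincreasing. To see this, fix $t_1<t_2$ and $\varepsilon>0$. The set of $t\in[t_1,t_2]$ with $\varphi(t)\le\varphi(t_1)+\varepsilon(t-t_1)$ is nonempty and closed. Because $D^+\varphi\le0$, its largest element cannot be less than $t_2$. Now let $\varepsilon\to0$.

**Lemma 2.** *Along a trajectory of (16), the function $G(t)=G_{\beta(t)}(v(t))$ is lower semicontinuous, and at every $t$,*

$$D^+G\le\Phi(v^+,\bar u)-\Phi(v,\bar u)+\frac1\beta\langle a,b\rangle+\frac{\dot\beta}{2\beta^2}|a|^2. \tag{A1.4}$$

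**Proof.** Lower semicontinuity was noted after (10). Put $u_h=\bar u(t+h)$. This point attains the maximum defining $G(t+h)$ and is admissible in the maximum defining $G(t)$. Therefore

$$G(t+h)-G(t)\le\big[\Phi(v(t+h),u_h)-\Phi(v(t),u_h)\big]+\Big[\frac{|u_h-v(t)|^2}{2\beta(t)}-\frac{|u_h-v(t+h)|^2}{2\beta(t+h)}\Big].$$

Since $u_h\to\bar u(t)$, the second bracket divided by $h$ tends to the last two terms of (A1.4).

By (A1.3) and Jensen's inequality, the first bracket does not exceed

$$\int_0^he^{s-h}\big[\Phi(v^+(t+s),u_h)-\Phi(v(t),u_h)\big]\,ds.$$

By (6), the bracket in this integral equals

$$\Psi(v^+(t+s),u_h)-\Psi(v(t),u_h)+f(v^+(t+s))-f(v(t)).$$

By Lemma 1, it tends to $\Phi(v^+(t),\bar u(t))-\Phi(v(t),\bar u(t))$ as $h\downarrow0$, uniformly in $0\le s\le h$. Dividing by $h$ proves the lemma.

**Proof of Theorem 1.** Here $\beta=\alpha$ is constant. Write $V(t)=V(v(t))$. From (A1.4), (A1.2), and (11),

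$$\alpha D^+G\le\langle b,a-b\rangle-|a|^2+\langle a,b\rangle=-|a-b|^2. \tag{A1.5}$$

Thus $G$ is nonincreasing.

The left-hand side of (A1.1) is $\dot V$. Add (A1.1) to (A1.4) multiplied by $\alpha$. The terms containing $\Phi(v^+,\bar u)$ cancel, and the equality in (11) gives

$$D^+(V+\alpha G)\le-|b|^2+\langle a,b\rangle-\alpha\Phi(v,\bar u)=-\alpha G-\frac12|b|^2-\frac12|a-b|^2. \tag{A1.6}$$

Fix $s\ge0$. By (A1.5) and (A1.6), the function $V(t)+\alpha(1+t-s)G(t)$ has a nonpositive upper right derivative for $t\ge s$. The monotonicity principle yields

$$V(t)+\alpha(1+t-s)G(t)\le V(s)+\alpha G(s). \tag{A1.7}$$

For $s=0$ this is (14). Consequently the trajectory is bounded, it extends to all $t\ge0$, and $G(t)\to0$.

Choose $t_k\to\infty$ with $v(t_k)\to v'$. Lower semicontinuity gives $G_\alpha(v')=0$, so $v'\in\Omega^*$. Now take $v^*=v'$. The nonincreasing function $V+\alpha G$ tends to zero along $t_k$, and hence as $t\to\infty$. Thus $v(t)\to v'$.

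With the same $v^*$, put $s=t/2$ in (A1.7). We obtain

$$\frac{\alpha t}2G(t)\le V(t/2)+\alpha G(t/2)\to0.$$

The estimate for $\operatorname{Gap}_R$ follows from (12). This completes the proof.

## Appendix 2

**Proof of Theorem 2.** Put $E(t)=V(t)+\alpha(t)G(t)$. This function is nonnegative and lower semicontinuous. By (17), $\alpha/\beta=r$ and $\alpha\dot\beta/\beta^2=\dot\alpha/\beta$. Hence (A1.1) and (A1.4) give

$$\begin{aligned}
D^+E&\le-|b|^2+r\langle a,b\rangle-\alpha\Phi(v,\bar u)+\dot\alpha\Big(G+\frac{|a|^2}{2\beta}\Big)\\
&=-|b|^2+r\langle a,b\rangle-(\alpha-\dot\alpha)\Phi(v,\bar u).
\end{aligned}$$

By (11), $r|a|^2\le\alpha\Phi(v,\bar u)$ and $0\le G\le\Phi(v,\bar u)$. Also $-|b|^2+r\langle a,b\rangle\le r^2|a|^2/4$. Therefore

$$D^+E\le-c\,\alpha G,\qquad c=1-\rho-\frac r4>0. \tag{A2.1}$$

Thus $E$ is nonincreasing, and the trajectory is bounded and extends to all $t\ge0$.

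Suppose that $\alpha G\ge\varepsilon>0$ for all large $t$. Then $E+c\varepsilon t$ would eventually be nonincreasing, which contradicts $E\ge0$. So there are $t_k\to\infty$ with $\alpha(t_k)G(t_k)\to0$ and $v(t_k)\to v'$.

Let $\beta_0=\inf\beta>0$. Since $G_{\beta_0}(v(t_k))\le G(t_k)\to0$, we have $v'\in\Omega^*$. With $v^*=v'$, the function $E$ tends to zero along $t_k$, and hence as $t\to\infty$. Thus $v(t)\to v'$ and $\alpha G\to0$. Finally, (12) with $\gamma=\beta$ gives

$$\alpha\operatorname{Gap}_R(v)\le\alpha G+R\sqrt{2r\alpha G}\to0.$$

This completes the proof.

## Appendix 3

Replacing $L$ by $\alpha L$, we may assume that $\alpha=1$. In terms of the original data, put $k=\sigma\alpha|L|$ in case (b) and $k=0$ in case (a).

The operators in (18) are components of the operator (8) for the function (3), so they are continuous. Local existence and formula (A1.3) follow as in Appendix 1. Write

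$$x^+=x+\dot x,\quad x^\sigma=x+\sigma\dot x,\quad p^+=p+\dot p,\quad c=\bar p-p,\quad \delta=p^+-\bar p.$$

For all $z\in Q$ and $y\in P$, the three subproblems give

$$L(x^+,\bar p)-L(z,\bar p)\le\langle\dot x,z-x^+\rangle, \tag{A3.1}$$

$$L(x^\sigma,y)-L(x^\sigma,p^+)\le\langle\dot p,y-p^+\rangle, \tag{A3.2}$$

$$L(x,y)-L(x,\bar p)\le\langle c,y-\bar p\rangle. \tag{A3.3}$$

In case (b), condition (19) and (A3.3) with $y=p^+$ imply

$$L(x^\sigma,p^+)-L(x^\sigma,\bar p)\le\langle c,\delta\rangle+k|\dot x|\,|\delta|. \tag{A3.4}$$

In case (a) this inequality is trivial, because $\delta=0$. Combining (A3.4) with (A3.2) for $y=\bar p$ gives

$$|\delta|\le k|\dot x|. \tag{A3.5}$$

**Proof of Theorem 3.** Fix a saddle point $(x^*,p^*)$ and introduce the continuous functions

$$H(x,p)=\max_{y\in P}\Big\{L(x,y)-\frac12|y-p|^2\Big\}=L(x,\bar p)-\frac12|c|^2,$$

$$V=\frac12|x-x^*|^2+\frac12|p-p^*|^2,\qquad E=V+H-L(x^*,p^*).$$

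From (A3.3) with $y=p^*$ and the inequality $L(x,p^*)\ge L(x^*,p^*)$, we obtain

$$E\ge\frac12|x-x^*|^2+\frac12|\bar p-p^*|^2. \tag{A3.6}$$

Add (A3.1) with $z=x^*$ and (A3.2) with $y=p^*$. Since $L(x^*,\bar p)\le L(x^\sigma,p^*)$ by (2),

$$\dot V\le-|\dot x|^2-|\dot p|^2+L(x^\sigma,p^+)-L(x^+,\bar p). \tag{A3.7}$$

For $y_h=\bar p(t+h)$, the increment of $H$ along the trajectory over $[t,t+h]$ is at most

$$L(x(t+h),y_h)-L(x(t),y_h)+\frac12|y_h-p(t)|^2-\frac12|y_h-p(t+h)|^2.$$

Applying (A1.3) and Jensen's inequality as in Lemma 2, we find

$$D^+H\le L(x^+,\bar p)-L(x,\bar p)+\langle c,\dot p\rangle. \tag{A3.8}$$

Convexity and (A3.1) with $z=x$ give

$$L(x^\sigma,\bar p)-L(x,\bar p)\le\sigma\big(L(x^+,\bar p)-L(x,\bar p)\big)\le-\sigma|\dot x|^2. \tag{A3.9}$$

Since $\dot p=c+\delta$, we have $-|\dot p|^2+\langle c,\delta\rangle+\langle c,\dot p\rangle=-|\delta|^2$. Adding (A3.4) and (A3.7)–(A3.9) therefore gives

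$$D^+E\le-(1+\sigma)|\dot x|^2-|\delta|^2+k|\dot x|\,|\delta|\le-\varepsilon|\dot x|^2,\qquad \varepsilon=1+\sigma-\frac{k^2}4>0. \tag{A3.10}$$

Thus $E$ is nonincreasing, and $x$ and $\bar p$ are bounded by (A3.6). The velocity $\dot x$ is a continuous function of $(x,\bar p)$, so it is bounded. Then $p^+$ is bounded by (A3.5), and $p$ is bounded by (A1.3). The trajectory therefore extends to all $t\ge0$.

By (A3.10), $\int_0^\infty|\dot x|^2dt<\infty$. The trajectory is bounded and Lipschitz in $t$, and the vector field is continuous, so $\dot x$ is uniformly continuous. It follows that $\dot x\to0$, and then $\delta\to0$ by (A3.5).

We next find a saddle point among the limit points of the trajectory. By the Arzelà–Ascoli theorem, there are $t_j\to\infty$ such that the shifts $(x,p)(t_j+\cdot)$ converge locally uniformly on $[0,\infty)$. The limit is a bounded trajectory $(x',\hat p(\cdot))$ of (18) whose first component is constant. All its points are limit points of the original trajectory.

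On this limiting trajectory $\dot x=0$, so the equation for $p$ reads

$$\dot p=\bar p-p=\nabla_pH(x',p),$$

by the standard formula for the gradient of a Moreau envelope. Hence $\frac d{dt}H(x',\hat p)=|d\hat p/dt|^2$. Since $H$ is bounded along this trajectory, $d\hat p/dt\to0$ along some sequence of times. Along a subsequence, $\hat p$ converges to a point $p'$.

The set of limit points of the original trajectory is closed, so it contains $(x',p')$. At this point $x^+=x'$ and $\bar p=p'$. By (A3.1) and (A3.3), it is a saddle point.

Now take $(x^*,p^*)=(x',p')$. The continuous function $E$ vanishes at this point and is nonincreasing along the original trajectory, so $E\to0$. By (A3.6), $x\to x'$ and $\bar p\to p'$. Then $p^+=\bar p+\delta\to p'$, and (A1.3) gives $p\to p'$. This completes the proof.

## Appendix 4

Replacing $\Phi$ by $\alpha\Phi$, we may assume that $\alpha=1$. The function $\alpha G_\alpha$ then becomes $G=G_1$, and the constant in (7), when that condition is assumed, becomes $\kappa$. We use the notation of Appendix 1 with $\beta=\alpha=1$, and for $0\le h\le1$ we put

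$$d=v^+-\bar u=b-a,\qquad v_h=v+hb,\qquad s=\Phi(v,\bar u)-|a|^2.$$

By (11), $s\ge0$ and $G(v)=s+\frac12|a|^2$. By (A1.1),

$$V(v_h)-V(v)\le-h\Big(1-\frac h2\Big)|b|^2-h\,\Phi(v^+,\bar u). \tag{A4.1}$$

**Proof of Theorem 4.** We first construct affine upper bounds for $\Phi(v,\cdot)$ and $\Phi(v^+,\cdot)$. Inequality (9) for $\bar u$, together with (5), gives

$$\Phi(v,w)\le s+\langle a,w-v\rangle\qquad(w\in\Omega). \tag{A4.2}$$

Apply (7) with first arguments $v^+,\bar u$ and second arguments $w,\bar u$. Then use (5) and inequality (9) for $v^+$. This gives

$$\Phi(v^+,w)\le\Phi(v^+,\bar u)-\Phi(w,\bar u)+\kappa|d|\,|w-\bar u|\le\langle b,w-v^+\rangle+\kappa|d|\,|w-\bar u|.$$

Thus the concave function $\Phi(v^+,w)-\langle b,w-v^+\rangle$ on $\Omega$ lies below the convex function $\kappa|d|\,|w-\bar u|$, which is finite and continuous on $\mathbb R^N$. By the separation theorem, some affine function lies above the former on $\Omega$ and below the latter on $\mathbb R^N$. Its gradient $\eta$ satisfies $|\eta|\le\kappa|d|$, and its value at $\bar u$ is nonpositive. Hence, for $w\in\Omega$,

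$$\Phi(v^+,w)\le\langle b,w-v^+\rangle+\langle\eta,w-\bar u\rangle=\langle b+\eta,w-v\rangle-|b|^2-\langle\eta,a\rangle. \tag{A4.3}$$

Add (A4.2) with $w=v^+$ and (A4.3) with $w=v$. By (5), the left-hand sides sum to zero, so

$$\langle b,d\rangle+\langle\eta,a\rangle\le s. \tag{A4.4}$$

By convexity, $\Phi(v_h,w)\le(1-h)\Phi(v,w)+h\Phi(v^+,w)$. Insert (A4.2) and (A4.3), subtract $\frac12|w-v_h|^2$, and maximize over all $w\in\mathbb R^N$. With $m=a+h(d+\eta)$, we obtain

$$\begin{aligned}
G(v_h)&\le(1-h)s-h|b|^2-h\langle\eta,a\rangle+h\langle m,b\rangle+\frac12|m|^2\\
&=G(v)-hs-h|d|^2+h^2\Big(\langle b,d\rangle+\langle\eta,a\rangle+\langle\eta,d\rangle+\frac12|d+\eta|^2\Big).
\end{aligned}$$

By (A4.4) and $|\eta|\le\kappa|d|$, the last parenthesis is at most $s+\frac12(1+4\kappa+\kappa^2)|d|^2$. Therefore

$$G(v_h)\le G(v)-h(1-h)s-hq|d|^2. \tag{A4.5}$$

In particular, $G(v^n)$ is nonincreasing.

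Next, (7) and inequality (9) for $\bar u$ give

$$-\Phi(v^+,\bar u)\le\Phi(\bar u,v)-\Phi(v^+,v)+\kappa|a|\,|d|\le\langle a,d\rangle+\kappa|a|\,|d|.$$

Substitute this into (A4.1), and use $h\le1$ and $b=a+d$:

$$V(v_h)-V(v)\le h\Big(-\frac12|a|^2-\frac12|d|^2+\kappa|a|\,|d|\Big)\le-\frac h4|a|^2+h\kappa^2|d|^2. \tag{A4.6}$$

Add (A4.5) multiplied by $\lambda$. Since $\lambda q\ge\kappa^2$ and $\lambda(1-h)\ge\frac12$,

$$V(v_h)+\lambda G(v_h)\le V(v)+\lambda G(v)-\frac h2G(v).$$

Summing over the iterations and using the monotonicity of $G(v^n)$, we get, for $n\ge j$,

$$V(v^n)+\Big(\lambda+\frac{(n-j)h}2\Big)G(v^n)\le V(v^j)+\lambda G(v^j). \tag{A4.7}$$

For $j=0$ this is (22). Hence the sequence is bounded, $G(v^n)\to0$, and every limit point belongs to $\Omega^*$. Take a limit point as $v^*$. The nonincreasing quantity $V(v^n)+\lambda G(v^n)$ then tends to zero, so $v^n\to v^*$. Finally, $j=\lfloor n/2\rfloor$ in (A4.7) gives $nG(v^n)\to0$. This completes the proof.

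**Proof of Theorem 5.** Let $u_h=T_1(v_h,v_h)$. This point attains the maximum defining $G(v_h)$ and is admissible in the maximum defining $G(v)$. By the convexity of $\Phi(\cdot,u_h)$,

$$G(v_h)-G(v)\le h\big[\Phi(v^+,u_h)-\Phi(v,u_h)+\langle u_h-v,b\rangle\big]-\frac{h^2}2|b|^2. \tag{A4.8}$$

Let $\Delta(v,h)$ be the difference between the bracket in (A4.8) and its value at $h=0$. All terms containing $f$ cancel in this difference. By Lemma 1, $\Delta$ is continuous on $\Omega\times[0,1]$, and $\Delta(v,0)=0$.

At $h=0$ the bracket equals

$$\Phi(v^+,\bar u)-G(v)-\frac12|a|^2+\langle a,b\rangle\le\Phi(v^+,\bar u)-G(v)+|b|^2.$$

Consequently (23) holds whenever

$$\Delta(v^n,h)\le\frac12G(v^n). \tag{A4.9}$$

If $G(v^n)>0$, this is true for all small $h$. If $G(v^n)=0$, then $\bar u^n=w^n=v^n$ and (23) holds with $h=1$. The search therefore terminates in both cases.

Adding (23) and (A4.1) gives

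$$V(v^{n+1})+G(v^{n+1})\le V(v^n)+G(v^n)-\frac{h_n}2G(v^n). \tag{A4.10}$$

Thus the sequence is bounded and $\sum h_nG(v^n)<\infty$.

Suppose that $G(v^n)\ge\varepsilon>0$ for all large $n$. Since $\Delta$ is uniformly continuous on compact sets, (A4.9) would hold for all these $n$ and all $h$ below a fixed positive number. The steps $h_n$ would then be bounded away from zero, contradicting the convergence of the series.

Hence there is a subsequence along which $G(v^n)\to0$ and $v^n\to v'$. By lower semicontinuity, $v'\in\Omega^*$. With $v^*=v'$, the nonincreasing quantity $V(v^n)+G(v^n)$ tends to zero, so $v^n\to v'$. This completes the proof.

## LITERATURE CITED

1. Antipin A.S., Controlled proximal differential systems for saddle problems, *Differential Equations*, **28**, No. 11, 1498–1510 (1992).

2. Fukushima M., Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming*, **53**, 99–110 (1992).

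3. von Heusinger A. and Kanzow C., Optimization reformulations of the generalized Nash equilibrium problem using Nikaido–Isoda-type functions, *Comput. Optim. Appl.*, **43**, 353–377 (2009).

4. Fercoq O., Proximal gradient descent on the smoothed duality gap to solve saddle point problems, arXiv:2511.03442 (2025).

5. Korpelevich G.M., The extragradient method for finding saddle points and other problems, *Ekonomika i Matem. Metody* [in Russian], **12**, 747–756 (1976).

6. Flåm S.D. and Antipin A.S., Equilibrium programming using proximal-like algorithms, *Math. Programming*, **78**, 29–41 (1997).

7. Vasil'ev F.P., Antipin A.S., and Artem'eva L.A., A regularized differential extraproximal method for finding an equilibrium in two-person saddle-point games, *Numerical Methods and Programming* [in Russian], **13**, No. 1, 149–160 (2012).

8. Latafat P., Tatarenko T., and Bemporad A., Correcting best responses: Decision-dependent proximal point methods for monotone games, arXiv:2612.21003 (2026).

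9. Cai Y., Oikonomou A., and Zheng W., Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities, arXiv:2204.09228 (2022).

10. Hofbauer J. and Sorin S., Best response dynamics for continuous zero-sum games, *Discrete Contin. Dyn. Syst. Ser. B*, **6**, 215–224 (2006).

11. Ghosh A., Continuous best-response dynamics in concave games, arXiv:2612.39751 (2026).

12. Nesterov Yu., Excessive gap technique in nonsmooth convex minimization, *SIAM J. Optim.*, **16**, 235–249 (2005).

13. Arrow K.J., Hurwicz L., and Uzawa H., *Studies in Linear and Non-Linear Programming*, Stanford (1958).

14. Dhingra N.K., Khong S.Z., and Jovanović M.R., The proximal augmented Lagrangian method for nonsmooth composite optimization, arXiv:1610.04514 (2016).

15. Zhang G. and Yu Y., Convergence of gradient methods on bilinear zero-sum games, in: *International Conference on Learning Representations* (2020).

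16. Fasoulakis M., Markakis E., Roussakis G., and Santorinaios C., Improved last-iterate convergence properties for the FLBR-MWU dynamics, arXiv:2608.01170 (2026).

17. Quoc T.D., Muu L.D., and Nguyen V.H., Extragradient algorithms extended to equilibrium problems, *Optimization*, **57**, 749–776 (2008).
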